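\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pr}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\dev}{\mathrm d}
\newcommand{\wT}{\widetilde T}

\title{Likelihood ratio inference on rare species with unknown labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When species are sampled and their labels are unknown, the likelihood of the data is the pattern likelihood, a permanent in infinitely many unknown probabilities. Its maximiser is known to be consistent and, for several losses, rate optimal. We prove that this likelihood also obeys Wilks's theorem. The population must have polynomially many rare species with sufficiently varied abundances; every regularly varying population with index in $(0,1)$ qualifies. The parameters covered are sums of the expected frequencies of frequencies with geometrically decaying weights, and smooth homogeneous functions of finitely many such sums. For these populations we obtain asymptotically exact confidence sets, without tuning or variance estimation, for the probability of a new species, for the forensic likelihood ratio of a rare type match, and for the expected number of new species in a proportionally smaller second sample. The Poisson mixture likelihood, the usual convex substitute for the pattern likelihood, has a different curvature and in general fails Wilks's theorem for the same parameters.
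\end{abstract}

\section{Introduction}

Suppose that $n$ individuals are drawn from a population with very many species, and that we can only record which of them belong to the same species. The aim of this paper is to attach valid confidence statements, computed from the likelihood of such data, to the part of the population that is rarely or never seen.

The subject begins with Fisher, Corbet and Williams \cite{FCW}. Good \cite{Good} estimated the probability of a new species by the proportion of singletons, and Good and Toulmin \cite{GT} predicted the number of new species in a second sample. Normal limits for statistics of this kind are given in \cite{Karlin,Esty,BG}. In forensic genetics the species are DNA profiles, and one has to weigh a match between a suspect and a trace whose profile is absent from the database \cite{Cereda,CG,FN}. In that setting a statement of uncertainty is as important as the estimate.

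Each of these estimators is designed for one quantity. Orlitsky, Santhanam, Viswanathan and Zhang \cite{OSVZ} proposed to estimate the whole population by maximising the probability of the unlabelled data. This is the \emph{pattern}, or \emph{profile}, \emph{maximum likelihood estimator} (PML). Anevski, Gill and Zohren \cite{AGZ}, motivated by the forensic problem, proposed it as a way of joining the ordered relative frequencies to Good's estimator. They proved that it exists in a model extended by a continuous part, and that it is strongly consistent. Later work showed that plugging in the PML gives the optimal sample complexity for many symmetric parameters when the required error is well above $n^{-1/3}$ \cite{ADOS,HO,HS}, and that this cannot hold for all Lipschitz parameters well below that level \cite{Han}.

These results concern the order of the estimation error. The other classical use of a likelihood is to test hypotheses and form confidence sets through the theorem of Wilks \cite{Wilks}, and we know of no such result for the pattern likelihood. The semiparametric theory of Murphy and van der Vaart \cite{MV} does not apply. The log likelihood is not a sum of independent terms, the unknown abundances form a counting measure and so cannot be reweighted freely, and no individual rare species can be estimated. Moreover, the log likelihood has to be controlled to within $o(1)$ at data dependent parameters, whereas its known tractable approximations \cite{ACSS} have errors that grow with $n$.

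Our main results, Theorems \ref{thm:quad} and \ref{thm:wilks}, can be stated in simplified form as follows. Let $T(\theta)\in\R^q$ be a sum, with geometrically decaying weights, of the expected numbers of species seen once, twice, and so on. Assume that the rare species are numerous and that their abundances are varied (Assumption \ref{ass}). Then, with $\mathrm{lik}$ the pattern likelihood and $\theta$ the true population,
\[
2\log\frac{\sup_\vartheta \mathrm{lik}(\vartheta)}{\sup_{\vartheta:\,T(\vartheta)=T(\theta)}\mathrm{lik}(\vartheta)}\ \Longrightarrow\ \chi^2_q .
\]
Both suprema are fully nonparametric: the assumption concerns $\theta$ only. For regularly varying populations, finitely many distinct leading probabilities can be added to the parameter. The likelihood then splits into a part for the ordered relative frequencies and a part for Good's estimator (Theorem \ref{thm:head}).

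The Poisson mixture likelihood \cite{ML} is a convex relaxation of the pattern likelihood, and recent work shows that it gives optimal or nearly optimal point estimates \cite{HNSW,MY,HMQ}. One may therefore ask what the permanent adds. Theorem \ref{thm:mix} shows that it supplies the correct curvature. For the expected number of singletons in a population of index $\gamma$, the mixture likelihood ratio statistic converges to $\{1-(1-\gamma)2^{\gamma-2}\}\chi^2_1$ and not to $\chi^2_1$.

Three ideas are borrowed. From \cite{MV} we take the plan of bounding a profiled likelihood from both sides along approximately least favourable paths. From Han, Mart\'inez Le\'on and Qian \cite{HMQ} we take the comparison of a mixture estimate with a locally modified one; Lemma \ref{lem:local} is a deterministic variant of their local Hellinger bound. That a rich mixing distribution lets the fitted low frequencies follow the observed ones goes back to Lambert and Tierney \cite{LT}. The main new step is Proposition \ref{pr:path}, which constructs a least favourable path for the permanent through every near maximiser.

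The paper is organised as follows. Section \ref{sec:model} gives the model, the parameters and the assumption. Section \ref{sec:near} describes the near maximisers of the likelihood. Section \ref{sec:lr} contains the likelihood ratio results and the comparison with the mixture likelihood, and Section \ref{sec:disc} is a discussion. Three lemmas are proved in the appendices.

\section{The model, the data and the likelihood ratio}\label{sec:model}

\subsection{The extended model}

Let $\Theta$ be the set of sequences $\vartheta_1\ge\vartheta_2\ge\dots\ge0$ with sum at most one, with the topology of pointwise convergence. An individual belongs to species $\alpha$ with probability $\vartheta_\alpha$. With the remaining probability $\vartheta_0=1-\sum_{\alpha\geq1}\vartheta_\alpha$, called the \emph{blob} in \cite{AGZ}, it is the only member of its species. We call $\vartheta$ \emph{finite} if it has finite support and $\vartheta_0=0$. The finite elements are dense in $\Theta$: keep the first few probabilities and divide the remaining mass into small equal parts.

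The data are the \emph{profile} $\varphi=(\varphi_m)_{m\ge1}$, where $\varphi_m$ is the number of species seen exactly $m$ times in $n$ independent draws. Its probability is $\mathrm{lik}(\vartheta)$. For finite $\vartheta$,
\[
\mathrm{lik}(\vartheta)=\sum_x n!\prod_\alpha\frac{\vartheta_\alpha^{x_\alpha}}{x_\alpha!},
\]
where the sum is over all count vectors $x$ with profile $\varphi$. By \cite[Theorem 1]{AGZ}, $\Theta$ is compact and $\mathrm{lik}$ is continuous. A PML $\hat\theta$ is any maximiser, and we put
\[
\Delta(\vartheta)=\log\mathrm{lik}(\hat\theta)-\log\mathrm{lik}(\vartheta).
\]
The true population is denoted by $\theta$. It may depend on $n$.

\subsection{The parameters of interest}

Let $f_m(x)=e^{-x}x^m/m!$ and, for $m\geq1$,
\[
F_m(\vartheta)=n\vartheta_01\{m=1\}+\sum_{\alpha\ge1}f_m(n\vartheta_\alpha),\qquad A_m=F_m(\theta),\qquad N=\sum_{m\ge1}A_m\le n .
\]
Thus $A_m$ is the expected value of $\varphi_m$, and $N$ the expected number of observed species, when the sample size is Poisson with mean $n$.

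Fix vectors $a_1,a_2,\ldots$ that span $\R^q$ and satisfy $|a_m|=O(\rho^m)$ for some $\rho\in(0,1)$. Put $a_0=0$, write also $a(m)=a_m$, and let $\bar a(x)=\sum_ma_mf_m(x)$. The parameter, its linear estimator and the \emph{likelihood ratio statistic} are
\[
T(\vartheta)=\sum_ma_mF_m(\vartheta),\qquad \wT=\sum_ma_m\varphi_m,\qquad
\Lambda_n(\tau)=2\inf\{\Delta(\vartheta):T(\vartheta)=\tau\}.
\]
The map $T$ is continuous, because $T(\vartheta)=na_1+\sum_\alpha\{\bar a(n\vartheta_\alpha)-a_1n\vartheta_\alpha\}$ and the terms are $O(n^2/\alpha^2)$. The relevant covariance matrix is
\begin{equation}\label{eq:V}
V=\frac1N\Big\{\sum_ma_ma_m^\top A_m-\sum_\alpha\bar a(n\theta_\alpha)\bar a(n\theta_\alpha)^\top-\frac{\kappa\kappa^\top}n\Big\},\qquad
\kappa=\sum_ma_m\{mA_m-(m+1)A_{m+1}\}.
\end{equation}

A \emph{version} of $T$ is a continuous map on $\Theta$ that differs from $T$ by $O(1)$, uniformly in $n$ and $\vartheta$. Versions allow us to treat parameters defined for a fixed sample size.

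\begin{ex}\label{ex:par}
The probability that individual $n+1$ is of a new species, and the probability that individuals $n+1$ and $n+2$ are of the same new species, are
\[
u(\vartheta)=\vartheta_0+\sum_{\alpha\geq1}\vartheta_\alpha(1-\vartheta_\alpha)^n,\qquad v(\vartheta)=\sum_{\alpha\geq1}\vartheta_\alpha^2(1-\vartheta_\alpha)^n .
\]
The ratio $u/v$ is the likelihood ratio for the event of a rare type match, cf.\ \cite{Cereda}. Since $0\le e^{-nx}-(1-x)^n\le nx^2e^{-nx}$ on $[0,1]$, the pair $(nu,n^2v/2)$ is a version of $(F_1,F_2)$. Likewise, for $0<t<1$, the expected number $D_t(\vartheta)$ of new species among $\lfloor tn\rfloor$ further individuals is a version of $T$ with $a_m=-(-t)^m$.
\end{ex}

\subsection{The populations}

Write $L=\log n$ and $\eta=L^{-1/4}$. A \emph{cell} is an interval $[j\eta,(j+1)\eta)$ with $j\ge1$ an integer.

\begin{ass}\label{ass}
There is a constant $K>1$ such that:
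\begin{itemize}
\item[(a)] for large $n$, $N\ge n^{1/K}$ and at least $N/K$ of the numbers $n\theta_\alpha$, $\alpha\geq 1$, lie in $[1/K,K]$;
\item[(b)] the number $d_n$ of cells in $[0,K]$ that each contain at least $NL^{-K}$ of these numbers satisfies $d_n/\log\log n\to\infty$.
\end{itemize}
\end{ass}

\begin{ex}\label{ex:rv}
Let $\theta$ be fixed, with $\theta_0=0$, and let $\nu(x)=\#\{\alpha:\theta_\alpha\ge x\}$ be $x^{-\gamma}$ times a function slowly varying at zero, where $0<\gamma<1$. We say that $\theta$ is \emph{regularly varying with index $\gamma$}. Zipf laws are of this type. By \cite{Karlin,GHP},
\begin{equation}\label{eq:karlin}
N\sim\Gamma(1-\gamma)\nu(1/n),\qquad A_m\sim\frac{\gamma\Gamma(m-\gamma)}{m!}\nu(1/n).
\end{equation}
This gives (a) for large $K$. For (b), fix $\epsilon\in(0,1)$. For large $n$ every interval $[y,(1+\epsilon)y)$ with $y\le1$ contains at least $c_\epsilon N$ of the $n\theta_\alpha$. Take $y=(1+\epsilon)^{-2i}\ge\eta/\epsilon$, $i=0,1,\dots$. No cell meets two of these intervals, and each interval meets a cell with at least $c_\epsilon N\eta/3$ points. Hence $\liminf d_n/\log L\ge1/\{8\log(1+\epsilon)\}$, and $\epsilon$ is arbitrary.
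\end{ex}

\begin{ex}
Let there be $S_n\sim cn$ species and a blob of fixed mass less than one. Let the species probabilities be proportional to $\xi_1,\dots,\xi_{S_n}$, where the $\xi_i$ are positive and i.i.d., with finite mean and a density bounded below on some interval. Gamma and lognormal abundances are of this type. The empirical distribution function of the $\xi_i$ has error $o(\eta)$ almost surely. So Assumption \ref{ass} holds for almost every sequence $(\xi_i)$, with $N$ of order $n$ and $d_n$ of order $1/\eta$.
\end{ex}

\subsection{The Poisson form of the likelihood}

Assumption \ref{ass} is in force from now on. For fixed $n$, the law of the profile and the quantities $N$, $T(\theta)$ and $V$ are continuous in $\theta$. In the proofs we may therefore take $\theta$ finite, keeping all $\theta_\alpha\ge n^{-2}$ and enlarging $K$.

For a finite list $\lambda=(\lambda_i)$ of positive numbers, with sum $|\lambda|$, let $X_i$ be independent Poisson variables with means $\lambda_i$. Let $\Phi$ be their profile and $p_\lambda(\psi)=P_\lambda(\Phi=\psi)$. Then
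\begin{equation}\label{eq:scale}
p_{n\vartheta}(\varphi)=f_n(n)\,\mathrm{lik}(\vartheta),\qquad p_{c\lambda}(\varphi)=c^ne^{-(c-1)|\lambda|}p_\lambda(\varphi).
\end{equation}
The last expression is largest when $c|\lambda|=n$. We call $\lambda=n\vartheta$ a \emph{near maximiser} if $\vartheta$ is finite and $\Delta(\vartheta)\le L$. It then satisfies
\begin{equation}\label{eq:near}
p_{\lambda'}(\varphi)\le n\,p_\lambda(\varphi)\qquad\text{for every finite list }\lambda'.
\end{equation}

We identify a list with its counting measure, and write $G$ for the counting measure of $n\theta$. For a finite measure $H$ on $(0,\infty)$ put $F_m(H)=\int f_m\,dH$, $T(H)=\int\bar a\,dH$ and
\[
\Omega(H)=\int\Cov_x\{a(X)\}\,dH(x),\qquad \kappa(H)=\int\Cov_x\{a(X),X\}\,dH(x)=\int x\bar a'(x)\,dH(x),
\]
where $X$ is Poisson with mean $x$. Since
\begin{equation}\label{eq:gen}
\sum_mm\rho^{m-1}f_m(x)=xe^{-(1-\rho)x},
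\end{equation}
the integrands of $T$, $\Omega$ and $\kappa$ are $O(xe^{-(1-\rho)x})$. Also $\bar a''(x)=O(e^{-(1-\rho)x})$, so that
\begin{equation}\label{eq:Tscale}
T(c\lambda)=T(\lambda)+(c-1)\kappa(\lambda)+O\{(c-1)^2|\lambda|\},\qquad \tfrac12\le c\le2 .
\end{equation}
We have $NV=\Omega(G)-\kappa(G)\kappa(G)^\top/n$, that is,
\[
Nh^\top Vh=\min_{c\in\R}\int\Var_x\{h^\top a(X)-cX\}\,dG(x).
\]
For $h\ne0$ the sequence $h^\top a_m$, $m\geq0$, is not affine. Assumption \ref{ass}(a) and compactness show that the eigenvalues of $V$ are bounded away from zero. They are also bounded above.

We use three cut-offs:
\[
k=\min\{\lfloor d_n/20\rfloor,\lfloor(\log L)^2\rfloor\},\qquad M=\min\{m:m!\ge N^{2/3}\},\qquad U=\lceil L^{12}\rceil .
\]
Here $M$ is of order $L/\log L$, so $M!=N^{2/3+o(1)}$ and $(4k)^M=N^{o(1)}$. A quantity is \emph{negligible} if it is $O(L^{-p})$ for every $p$; for example, $e^{-k}$ and $\rho^k$ are negligible. The letters $c$ and $C$ denote positive constants that may change from line to line.

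Let $\mathcal E_n$ be the event that
\[
|\varphi_m-A_m|\le L^2\sqrt{A_m+1}\qquad\text{for all }m\le U .
\]
Under Poisson sampling its complement has probability at most $2Ue^{-L^2/3}$, by Bernstein's inequality. Since $f_j(j)\ge1/(e\sqrt j)$ for $j\geq1$, conditioning on the sample size $n$ gives $P(\mathcal E_n)\to1$. Until Theorem \ref{thm:quad}, $\varphi$ is a fixed profile in $\mathcal E_n$ and $n$ is large. All bounds are uniform in $\varphi$ and in the near maximiser or measure under consideration.

\section{Near maximisers of the pattern likelihood}\label{sec:near}

In this section we show that a near maximiser reproduces the small frequencies up to logarithmic factors, and we control the conditional law of the unknown labels. Let
\[
\dev(j,x)=j\log(j/x)-j+x,\qquad D(\psi,H)=\sum_{m\ge1}\dev\{\psi_m,F_m(H)\},
\]
and recall that $(\sqrt j-\sqrt x)^2\le \dev(j,x)\le(j-x)^2/x$. The first lemma is proved in Appendix \ref{app:local}.

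\begin{lem}\label{lem:local}
Let $\psi$ be a profile with $\psi_m=\varphi_m$ for $m\le U$ and $\psi_m=0$ for $m>n$. Let $H$ be a finite measure with $\sum_mF_m(H)\le3n$, such that $D(\psi,H)\le D(\psi,H')+L^{14}$ for all finite measures $H'$. Then, for an absolute constant $C_0$,
\[
\big|\sqrt{F_m(H)}-\sqrt{A_m}\big|\le L^{C_0}\qquad\text{for all }m\le L^3 .
\]
\end{lem}

We say that $H$ \emph{fits} if $\sum_mF_m(H)\le3n$ and this conclusion holds with $L^{C_0}+1$ on the right. In that case $\sum_{m\le L^3}F_m(H)=O(N)$ and
\begin{equation}\label{eq:fit}
|\varphi_m-F_m(H)|\le L^C\{1+\sqrt{F_m(H)}\}\quad(m\le L^3),\qquad
\sum_{m>k}|a_m|\,|\varphi_m-F_m(H)|=o(\sqrt N).
\end{equation}

\begin{lem}\label{lem:fit}
Suppose that $H$ fits. Then:
\begin{itemize}
\item[(i)] $H([1,4L^2])\le CN$, and $\int_{x>y}xe^{-(1-\rho)x}dH\le CNe^{-(1-\rho)y/2}$ for all $y\geq0$;
\item[(ii)] $H([1/(2K),2K])\ge cN$, and hence $F_m(H)\ge NC^{-m}/m!\ge N^{0.3}$ for $1\le m\le M$;
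\item[(iii)] there are $3k$ intervals in $[\eta,K+1]$, at mutual distances at least $\eta$, each of $H$-measure at least $NL^{-C}$;
\item[(iv)] $\Omega(H)=\Omega(G)+o(N)$ and $\kappa(H)=\kappa(G)+o(N)$.
\end{itemize}
\end{lem}

\begin{proof}
On $[1,4L^2]$ we have $\sum_{1\le m\le L^3}f_m\ge1/2$. This, and (\ref{eq:gen}) with $(1+\rho)/2$ in place of $\rho$, give (i). Next,
\[
xe^{-x}\cos(\omega\sqrt x)=\sum_{j\ge0}(-\omega^2)^j\frac{(j+1)!}{(2j)!}f_{j+1}(x),\qquad \frac{(j+1)!}{(2j)!}\le\frac1{j!}.
\]
For $|\omega|\le L^{1/3}$ the integral of this function against $H-G$ is therefore at most $e^{\omega^2}L^C\sqrt N+o(1)\le N^{2/3}$ in absolute value. For any $\omega$ it is at most $F_1(H)+A_1\le CN$.

Let $g$ be smooth, supported in a fixed bounded interval, with $|g^{(p)}|\le C_p\eta^{-p}$ for all $p\geq0$. The Fourier transform of the even function $y\mapsto g(y^2)$ is $O_p(\min\{1,|\eta\omega|^{-p}\})$, with a constant depending on $p$. Since $\eta L^{1/3}=L^{1/12}$, Fourier inversion shows that
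\begin{equation}\label{eq:smooth}
N^{-1}\int xe^{-x}g(x)\,d(H-G)(x)\quad\text{is negligible.}
\end{equation}
A bump function equal to one on $[1/K,K]$ gives (ii). For (iii), take every fourth one of the cells in Assumption \ref{ass}(b), omitting the first. For each of $3k$ such cells, use a bump function equal to one on the cell and supported in its $\eta$-neighbourhood. For (iv), cut the integrands off smoothly at a fixed large point, apply (\ref{eq:smooth}), and bound the remainder by (i), which also holds for $G$.
\end{proof}

Given a list $\lambda$, write $\Pi=P_\lambda(\,\cdot\mid\Phi=\varphi)$. Call species $i$ \emph{revealed} if $X_i>M$, and put
\[
J=(X_i1\{X_i>M\})_i,\qquad \pi_\lambda(J)=P_\lambda(\Phi_m=\varphi_m\text{ for all }m\le M\mid J).
\]

\begin{lem}\label{lem:post}
Let $\lambda$ be a near maximiser. Then $\lambda$ fits, and each of the following events has $\Pi$-probability at least $1-C/n$:
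\begin{itemize}
\item[(i)] $|\sqrt{X_i}-\sqrt{\lambda_i}|\le L$ for all $i$;
\item[(ii)] $|Y-E_\lambda Y|\le L^C(1+\sqrt{E_\lambda Y})$, where $Y=\sum_ig_i1\{X_i>M\}$ and the $g_i\in[0,1]$ are any given numbers that vanish when $\lambda_i>4L^2$;
\item[(iii)] $\pi_\lambda(J)\ge\exp(-L^C)$.
\end{itemize}
\end{lem}

\begin{proof}
Replace $\lambda_i$ by $m\leq n$, deleting it if $m=0$. The probability of $\{X_i=m,\Phi=\varphi\}$ is multiplied by $f_m(m)/f_m(\lambda_i)$. By (\ref{eq:near}), $\Pi(X_i=m)\le en^{3/2}f_m(\lambda_i)$. Under $P_\lambda$, species $i$ violates (i) with probability at most $2\lambda_ie^{-L^2}$: use Chernoff's bound if $\lambda_i\ge1$, and $P(X_i\ge j)\le\lambda_i^j/j!$ otherwise. Summing over $i$ proves (i).

Call a species \emph{inner} if $\lambda_i\le2U$ and \emph{outer} otherwise. Let $\Phi^\inn$ be the profile of the inner species, and $B_m=F_m(\lambda^\inn)$. On the event (i), $\Phi^\inn_m=\varphi_m$ for $m\le U$ and $\Phi^\inn_m=0$ for $m>4U$. At most $(n+1)^{3U}$ profiles $\psi\le\varphi$ have these two properties. Call such a profile \emph{likely} if $\Pi(\Phi^\inn=\psi)\ge(n+1)^{-3U-1}$. Then $\Phi^\inn$ is likely with $\Pi$-probability at least $1-C/n$.

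Fix a likely $\psi$. We have $\Pi(\Phi^\inn=\psi)=p_{\lambda^\inn}(\psi)p_{\lambda^\out}(\varphi-\psi)/p_\lambda(\varphi)$. Replacing the inner species by an arbitrary list $\lambda'$ and using (\ref{eq:near}), we get
\[
p_{\lambda'}(\psi)\le(n+1)^{3U+2}p_{\lambda^\inn}(\psi).
\]
Average this over a Poisson process $\lambda'$ with finite intensity $H'$. The left side becomes $\prod_mf_{\psi_m}\{F_m(H')\}$, which is at least $(e\sqrt n)^{-4U}e^{-D(\psi,H')}$. Thus
\begin{equation}\label{eq:lower}
p_{\lambda^\inn}(\psi)\ge\exp\{-D(\psi,H')-L^{14}\}\qquad\text{for every }H'.
\end{equation}

For a bound in the other direction, let $\mathcal S$ be a set of positive integers. Let $c_{im}\ge0$, with $c_{im}=1$ for $m\notin\mathcal S$. Put $z_m=\psi_m/B_m$ for $m\in\mathcal S$ and $z_m=1$ otherwise. Apply $1+x\le e^x$ to each factor of $E\prod_iz_{X_i}c_{iX_i}$, with $i$ running over the inner species. This gives
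\begin{equation}\label{eq:chernoff}
E\Big[1\{\Phi^\inn_m=\psi_m,\ m\in\mathcal S\}\prod_ic_{iX_i}\Big]
\le\exp\Big\{-\sum_{m\in\mathcal S}\dev(\psi_m,B_m)+\sum_{m\in\mathcal S}\frac{\psi_m}{B_m}\sum_if_m(\lambda_i)(c_{im}-1)\Big\}.
\end{equation}
In particular $p_{\lambda^\inn}(\psi)\le e^{-D(\psi,\lambda^\inn)}$. By (\ref{eq:lower}), Lemma \ref{lem:local} applies to $\lambda^\inn$. The outer species add $o(1)$ to $F_m$ for $m\le L^3$, so both $\lambda^\inn$ and $\lambda$ fit.

Under $\Pi$, given $\Phi^\inn=\psi$, the inner counts have the law $P_\lambda(\,\cdot\mid\Phi^\inn=\psi)$. It suffices to prove (ii) and (iii) under this law, for each likely $\psi$.

For (ii), let $Y'=\sum_ig_i1\{M<X_i\le L^3\}$. It equals $Y$ on the event (i), and $E_\lambda Y'=E_\lambda Y+o(1)$. Put $B^g_m=\sum_ig_if_m(\lambda_i)\le B_m$ and $y=\sum_{M<m\le L^3}\varphi_mB_m^g/B_m$. By (\ref{eq:fit}),
\[
|y-E_\lambda Y'|\le L^C\sum_{M<m\le L^3}(1+\sqrt{B_m^g})\le L^{C+3}(1+\sqrt{E_\lambda Y}).
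\]
Use (\ref{eq:chernoff}) with all levels in $\mathcal S$, and divide by (\ref{eq:lower}) with $H'=\lambda^\inn$. For $|\beta|\le1$ we obtain
\[
E(e^{\beta Y'}\mid\Phi^\inn=\psi)\le\exp(L^{14}+\beta y+\beta^2y).
\]
Markov's inequality with $\beta=\pm(1+y)^{-1/2}$ proves (ii).

On the event (i) all outer species are revealed, so $\pi_\lambda(J)$ equals the corresponding probability $\pi^\inn$ for the inner species alone. For any $\epsilon>0$,
\[
P_\lambda(\pi^\inn\le\epsilon,\ \Phi^\inn=\psi)\le\epsilon\,P_\lambda(\Phi^\inn_m=\psi_m,\ m>M)\le\epsilon\exp\Big\{-\sum_{m>M}\dev(\psi_m,B_m)\Big\}.
\]
After division by (\ref{eq:lower}), the conditional probability is at most $\epsilon\exp\{L^{14}+\sum_{m\le M}\dev(\varphi_m,B_m)\}$. The sum is at most $L^C$, by (\ref{eq:fit}) and Lemma \ref{lem:fit}(ii). This proves (iii).
\end{proof}

\section{Likelihood ratio results}\label{sec:lr}

\subsection{A least favourable path through every near maximiser}

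The idea of the proof is as follows. Tilting the law of every $X_i$ by $\exp\{h^\top a(X_i)/\sqrt N\}$ would change the likelihood by an explicit factor, but the tilted laws are not Poisson. Given $J$, however, the counts $\Phi_1,\dots,\Phi_M$ are nearly Gaussian, so it is enough to imitate the effect of the tilt on their mean. We do so by exchanging a small fraction of the rare species for others. Lemma \ref{lem:interp} provides the required change of abundances, and Lemma \ref{lem:llt} the Gaussian approximation.

\begin{lem}\label{lem:interp}
Suppose that $H$ fits. Let $|y_m|\le CN$ for $1\le m\le k$, and $y_m=0$ for $m>k$. There is a function $w$, linear in $y$ and vanishing outside $[0,K+1]$, with $\sup|w|\le N^{o(1)}$, such that the errors $\epsilon_m=\int f_mw\,dH-y_m$ vanish for $m\le3k$, and
\begin{equation}\label{eq:eps}
N^{-1}\sum_mm|\epsilon_m|\quad\text{and}\quad N^{-2}\sum_mC_1^m\,m!\,\epsilon_m^2\quad\text{are negligible for every constant }C_1 .
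\end{equation}
\end{lem}

\begin{proof}
Choose a point $x_j$ in each of the $3k$ intervals $I_j$ of Lemma \ref{lem:fit}(iii). Let $\|P\|_1$ be the sum of the absolute coefficients of a polynomial $P$. Define a linear functional on polynomials of degree less than $3k$ by $\mathcal L(x^{m-1})=m!\,y_m$. Then $|\mathcal LP|\le CNk!\,\|P\|_1$.

Let $P_j$ be the Lagrange basis polynomials of the nodes, and put $c_j=e^{x_j}x_j^{-1}\mathcal LP_j$. As $\|P_j\|_1\le(C/\eta)^{3k}$ and $k\le(\log L)^2$, we have $|c_j|\le N^{1+o(1)}$. Further,
\[
\sum_jc_jf_m(x_j)=\mathcal LQ_m/m!,
\]
where $Q_m$ interpolates $x^{m-1}$ at the nodes. For $m\le3k$ this equals $y_m$. For larger $m$, Newton's interpolation formula gives
\[
\|Q_m\|_1\le\sum_{r}\binom{m-1}r(K+1)^{m-1-r}(K+2)^r\le(2K+3)^m ,
\]
so the sum is at most $Nk!\,C^m/m!$ in absolute value.

Now draw the $x_j$ independently from the normalised restrictions of $H$ to the $I_j$, and put $w(x)=E(c_j\mid x_j=x)/H(I_j)$ for $x\in I_j$. Then $\sup|w|\le N^{o(1)}$ and $\int f_mw\,dH=E\sum_jc_jf_m(x_j)$. Both quantities in (\ref{eq:eps}) are at most $\sum_{m>3k}(k!)^2C^m/m!\le2C^{3k}/k!\le e^{-k}$.
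\end{proof}

The next lemma is proved in Appendix \ref{app:llt}. Sums of this kind have a known normal approximation in total variation \cite{VV}; we need a small relative error at a single point.

\begin{lem}\label{lem:llt}
Let $S$ be a finite sum of independent vectors in $\R^M$. The $i$th equals the unit vector $e_m$ with probability $q_i(m)$, and zero with the remaining probability $q_i(0)$. Let $S$ have mean $\mu$ and covariance $\Sigma$. Assume that $\operatorname{tr}\Sigma\le2n$ and that $\sum_iq_i(0)q_i(m)\ge N^{0.3}$ for $1\le m\le M$. For $x\in\mathbb Z^M$ put $Q=(x-\mu)^\top\Sigma^{-1}(x-\mu)$. Then $P(S=x)\le e^{1-\sqrt Q}$. Moreover, for each $C$ and uniformly for $Q\le L^C$,
\[
P(S=x)=(2\pi)^{-M/2}(\det\Sigma)^{-1/2}\exp\{-Q/2+o(1)\}.
\]
\end{lem}

For such a sum, with the convention $u_0=0$,
\begin{equation}\label{eq:lap}
u^\top\Sigma u=\sum_{0\le m<m'\le M}c_{mm'}(u_m-u_{m'})^2\ge\sum_{m=1}^Mc_{0m}u_m^2,\qquad c_{mm'}=\sum_iq_i(m)q_i(m').
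\end{equation}

\begin{pr}\label{pr:path}
Put $z(\vartheta)=\{T(\vartheta)-\wT\}/\sqrt N$ and fix $h_0<\infty$. For every near maximiser $n\vartheta$ there are finite populations $\vartheta^h$, continuous in $h\in\R^q$ for $|h|\le h_0$, such that uniformly in $h$,
\begin{align}
z(\vartheta^h)&=z(\vartheta)+Vh+o(1),\label{eq:path1}\\
\Delta(\vartheta^h)&\le\Delta(\vartheta)+h^\top z(\vartheta)+\tfrac12h^\top Vh+o(1).\label{eq:path2}
\end{align}
\end{pr}

\begin{proof}
Let $\lambda=n\vartheta$. Call a species \emph{small} if $\lambda_i\le4k$, and let $H_s$ be the counting measure of the small species. Let $q_x$ be the Poisson law with mean $x$ conditioned on $\{0,\dots,M\}$. We have
\begin{equation}\label{eq:small}
\int x\,dH_s\le e^{4k}F_1(\lambda)\le N^{1+o(1)},\qquad P_x(X>M)\le xN^{-2/3+o(1)}\quad(x\le4k).
\end{equation}
The family $q_x$ is stochastically increasing, so by Chernoff's bound
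\begin{equation}\label{eq:large}
q_x(\{0,\dots,k\})\le2e^{-k}\qquad(x\ge4k).
\end{equation}

\emph{Step 1: good configurations.} Given $J$, the vector $(\Phi_1,\dots,\Phi_M)$ is a sum as in Lemma \ref{lem:llt}, over the unrevealed species, with $q_i=q_{\lambda_i}$. Let $\mu$ and $\Sigma$ be its mean and covariance. We claim that, with $\Pi$-probability $1-o(1)$:
\begin{itemize}
\item[(a)] every species with $\lambda_i>4L^2$ is revealed;
\item[(b)] at most $N^{0.35}$ small species are revealed;
\item[(c)] $\max_{m\le k}|\mu_m-F_m(\lambda)|=o(\sqrt N)$;
\item[(d)] $\pi_\lambda(J)\ge\exp(-L^C)$.
\end{itemize}
Parts (i) and (iii) of Lemma \ref{lem:post} give (a) and (d). Part (ii) with $g_i=1\{\lambda_i\le4k\}$, together with (\ref{eq:small}), gives (b). For (c), take $g_i=q_{\lambda_i}(m)1\{\lambda_i\le4L^2\}$. Under (a), $\mu_m-F_m(\lambda)=E_\lambda Y-Y+o(1)$. By (\ref{eq:small}), (\ref{eq:large}) and Lemma \ref{lem:fit}(i), $E_\lambda Y\le N^{0.35}+CNe^{-k}$. So (c) follows from part (ii), applied $k$ times.

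Rank the small species by size, and divide them into $R=\lceil N^{0.4}\rceil$ classes according to rank modulo $R$. By (b) and averaging, some class contains no revealed species with $\Pi$-probability $1-o(1)$. Fix this class and call it the \emph{reservoir}. Call $J$ \emph{good} if it is compatible with $\varphi$, satisfies (a)--(d), and reveals no species of the reservoir. None of this depends on $h$.

\emph{Step 2: the path.} Put $b(m)=b_m=h^\top a_m1\{m\le k\}$ and $\bar b=\sum_mb_mf_m$. Let $w$ be given by Lemma \ref{lem:interp}, for the measure $\lambda$ and $y_m=b_mF_m(H_s)$. Then $w_h=w-\bar b$ is linear in $h$, is bounded by $N^{o(1)}$, and satisfies
\begin{equation}\label{eq:wh}
\int f_mw_h\,dH_s=\int\Cov_x\{1\{X=m\},b(X)\}\,dH_s(x)+\epsilon_m\qquad(m\ge1).
\end{equation}
The measure $H_h=(R^{-1}+N^{-1/2}w_h)H_s$ lies between $0$ and $2H_s/R$. Round it to the list of positive numbers among
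\[
x_j(h)=\int_0^{4k}\min\big\{1,\big(H_h((x,\infty))-j+1\big)_+\big\}\,dx,\qquad j=1,2,\dots .
\]
These are the averages of the decreasing quantile function of $H_h$ over unit intervals. They are continuous in $h$, and their sum is $\int x\,dH_h\le N^{0.6+o(1)}$. Let $\lambda^h$ be $\lambda$ with the reservoir replaced by this list.

For every $x\geq0$, the number of $x_j(h)$ above $x$ is within one of $H_h((x,\infty))$. The number of reservoir species above $x$ is within one of $H_s((x,\infty))/R$. Integration by parts gives, for smooth $g$ with $g(0)=0$,
\begin{equation}\label{eq:round}
\Big|\sum_ig(\lambda_i^h)-\sum_ig(\lambda_i)-N^{-1/2}\int gw_h\,dH_s\Big|\le2\int_0^{4k}|g'(x)|\,dx .
\end{equation}
In the same way, the reservoir has sum at most $N^{0.6+o(1)}$.

Apply (\ref{eq:round}) to $\bar a(x)$, to $x$ and to $x\bar a'(x)$. For the first two, sum (\ref{eq:wh}) against $a_m$ and $m$. By (\ref{eq:eps}) and Lemma \ref{lem:fit}(i), we make an error $o(N)$ in these sums by dropping $\epsilon$, replacing $b$ by $h^\top a$ and replacing $H_s$ by $\lambda$. With Lemma \ref{lem:fit}(iv), this yields
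\begin{equation}\label{eq:moves}
T(\lambda^h)=T(\lambda)+\frac{\Omega(G)h}{\sqrt N}+o(\sqrt N),\qquad
|\lambda^h|=n+\frac{\kappa^\top h}{\sqrt N}+o(\sqrt N),\qquad \kappa(\lambda^h)=\kappa+o(N).
\end{equation}

\emph{Step 3: conditional means and covariances.} Fix a good $J$. It is also a configuration for $\lambda^h$, in which no new species is revealed. Let $\mu'$ and $\Sigma'$ be the corresponding mean and covariance. By Lemma \ref{lem:fit}(ii) and (b), the lists $\lambda$ and $\lambda^h$ share at least $cN$ unrevealed species in $[1/(2K),2K]$. For both lists, therefore,
\begin{equation}\label{eq:cond}
c_{0m}\ge NC^{-m}/m!\ge N^{0.3}\qquad(1\le m\le M).
\end{equation}
Both lists have sum at most $2n$, so Lemma \ref{lem:llt} applies to both. Write $\|y\|^2=y^\top\Sigma^{-1}y$.

Let $\Sigma_x$ be the covariance matrix of $(1\{X=m\})_{1\le m\le M}$ for an unconditioned Poisson variable with mean $x$. Put $\Sigma^s=\int\Sigma_x\,dH_s$. Split $\Sigma=\Sigma^0+\Sigma^+$ into the contributions of the small and the other unrevealed species. By (b) and (\ref{eq:small}), the entries of $\Sigma^s-\Sigma^0$ are $O(N^{0.35})$. Regard $b$ as a vector in $\R^M$. Since $0\preceq\Sigma^+\preceq\Sigma$, we get from (a), (\ref{eq:large}) and Lemma \ref{lem:fit}(i) that
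\begin{equation}\label{eq:plus}
\|\Sigma^+b\|^2\le b^\top\Sigma^+b\le CNe^{-k}.
\end{equation}
It follows that
\begin{equation}\label{eq:bSb}
b^\top\Sigma b=b^\top\Sigma^sb+o(N)=h^\top\Omega(G)h+o(N).
\end{equation}

Replacing $q_x(m)$ by $f_m(x)$ for all removed and added species changes each entry of $\mu'-\mu$ and $\Sigma'-\Sigma$ by at most $N^{0.6-2/3+o(1)}=o(1)$. The functions $f_m$ and $f_mf_{m'}$ have total variation at most two. Hence (\ref{eq:wh}) and (\ref{eq:round}) give, entry by entry,
\[
\mu'-\mu=N^{-1/2}(\Sigma^0b+\epsilon)+O(1),\qquad \Sigma'-\Sigma=N^{-1/2}\int\Sigma_xw_h(x)\,dH_s(x)+O(1),
\]
where $\epsilon=(\epsilon_1,\dots,\epsilon_M)$. By (\ref{eq:lap}), (\ref{eq:cond}) and (\ref{eq:eps}), $N^{-1/2}\|\epsilon\|$ is negligible. So is the norm of a vector with bounded entries. With (\ref{eq:plus}) we conclude that
\begin{equation}\label{eq:mean}
\|\mu'-\mu-N^{-1/2}\Sigma b\|\quad\text{is negligible.}
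\end{equation}
Similarly, since $\Sigma\succeq N^{0.3}I$,
\begin{equation}\label{eq:cov}
\pm(\Sigma'-\Sigma)\preceq N^{-1/2+o(1)}\Sigma^s+CM\,I\preceq N^{-1/4}\Sigma .
\end{equation}

\emph{Step 4: the likelihood.} Let $x=(\varphi_1,\dots,\varphi_M)$. By (d) and the first part of Lemma \ref{lem:llt}, $\|x-\mu\|\le L^C$. By (\ref{eq:bSb})--(\ref{eq:cov}), $\det\Sigma'/\det\Sigma\to1$ and
\[
(x-\mu')^\top\Sigma'^{-1}(x-\mu')=\|x-\mu\|^2-\frac{2b^\top(x-\mu)}{\sqrt N}+\frac{b^\top\Sigma b}N+o(1).
\]
By (c) and (\ref{eq:fit}), $b^\top(x-\mu)/\sqrt N=-h^\top z(\vartheta)+o(1)$. The second part of Lemma \ref{lem:llt} now gives
\[
\log\frac{\pi_{\lambda^h}(J)}{\pi_\lambda(J)}=-h^\top z(\vartheta)-\frac{h^\top\Omega(G)h}{2N}+o(1),
\]
uniformly over good $J$. The ratio $P_{\lambda^h}(J)/P_\lambda(J)$ is at least the probability that no new species is revealed, which is $1-o(1)$ by (\ref{eq:small}). The good $J$ contribute a fraction $1-o(1)$ of $p_\lambda(\varphi)$, the contribution of $J$ being $P_\lambda(J)\pi_\lambda(J)$. Summing over them,
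\begin{equation}\label{eq:gain}
\log\frac{p_{\lambda^h}(\varphi)}{p_\lambda(\varphi)}\ge-h^\top z(\vartheta)-\frac{h^\top\Omega(G)h}{2N}-o(1).
\end{equation}

\emph{Step 5: normalisation.} Let $\vartheta^h$ be $\lambda^h/|\lambda^h|$ in decreasing order, and put $\delta=|\lambda^h|-n=O(\sqrt N)$. By (\ref{eq:scale}) and (\ref{eq:moves}), rescaling $\lambda^h$ to have sum $n$ raises the log likelihood by
\[
\delta-n\log(1+\delta/n)=\frac{(\kappa^\top h)^2}{2nN}+o(1).
\]
By (\ref{eq:Tscale}) it changes $T$ by $-\kappa\kappa^\top h/(n\sqrt N)+o(\sqrt N)$. Since $NV=\Omega(G)-\kappa\kappa^\top/n$, the claims follow from (\ref{eq:moves}) and (\ref{eq:gain}).
\end{proof}

\subsection{Wilks's theorem for the pattern likelihood}

We first show that the profiled log likelihood is asymptotically quadratic.

\begin{theorem}\label{thm:quad}
Let Assumption \ref{ass} hold. Let $T$ be a parameter with geometrically decaying weights that span $\R^q$, or a version of such a parameter. Then, for every $B<\infty$,
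\begin{equation}\label{eq:quad}
\sup_{|z|\le B}\big|\Lambda_n(\wT+\sqrt Nz)-z^\top V^{-1}z\big|\stackrel P\longrightarrow0 .
\end{equation}
There is a constant $C$ such that, with probability tending to one,
\begin{equation}\label{eq:tail}
\Lambda_n(\wT+\sqrt Nz)\ge\min\{|z|-C,\log n\}\qquad\text{for all }z\in\R^q .
\end{equation}
In particular $T(\hat\theta)=\wT+o_P(\sqrt N)$ for every PML.
\end{theorem}

\begin{proof}
We work on $\mathcal E_n$. Passing to a version changes $z(\vartheta)$ by $o(1)$, so Proposition \ref{pr:path} remains valid. Since $\Delta(\vartheta^h)\ge0$, (\ref{eq:path2}) gives
\[
\Delta(\vartheta)\ge\sup_{|h|\le h_0}\{-h^\top z(\vartheta)-\tfrac12h^\top Vh\}-o(1)
\]
for all near maximisers. By density and continuity, this holds for all $\vartheta\in\Theta$ with $\Delta(\vartheta)<L$. The choice $h=-z(\vartheta)/|z(\vartheta)|$ proves (\ref{eq:tail}). The choice $h=-V^{-1}z(\vartheta)$, with $h_0$ large, proves the lower bound in (\ref{eq:quad}). Together these show that $z(\vartheta)=o(1)$ whenever $\Delta(\vartheta)\le1/n$.

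For the upper bound, take a finite $\vartheta$ with $\Delta(\vartheta)\le1/n$. Then $z(\vartheta^h)=Vh+r(h)$, where $r$ is continuous and uniformly $o(1)$. If $h_0$ is large and $|z|\le B$, the map $h\mapsto V^{-1}\{z-r(h)\}$ sends the ball $|h|\le h_0$ into itself. By Brouwer's theorem it has a fixed point. There $z(\vartheta^h)=z$, and $2\Delta(\vartheta^h)\le z^\top V^{-1}z+o(1)$ by (\ref{eq:path2}).
\end{proof}

The next lemma is of a classical type \cite{Karlin,BG}. Appendix \ref{app:clt} has a proof that covers our triangular arrays.

\begin{lem}\label{lem:clt}
Under Assumption \ref{ass}, $(NV)^{-1/2}\{\wT-T(\theta)\}\Rightarrow\mathcal N(0,I_q)$.
\end{lem}

\begin{theorem}\label{thm:wilks}
Under the conditions of Theorem \ref{thm:quad},
\[
\Lambda_n\{T(\theta)\}\Longrightarrow\chi^2_q .
\]
More generally, let $g$ be a continuously differentiable map from an open cone in $\R^q$ to $\R^r$, with positively homogeneous components and a derivative of rank $r$. If $T(\theta)/N$ stays in a compact subset of the cone, then
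\[
2\inf\{\Delta(\vartheta):g(T(\vartheta))=g(T(\theta))\}\Longrightarrow\chi^2_r .
\]
\end{theorem}

\begin{proof}
Let $z_0=z(\theta)$. By Lemma \ref{lem:clt}, $V^{-1/2}z_0$ is asymptotically standard normal, so the first claim follows from (\ref{eq:quad}).

Put $t_n=T(\theta)/N$, and let $\dot g$ be the derivative of $g$ at $t_n$. By homogeneity, the second statistic is the infimum of $\Lambda_n(\wT+\sqrt Nz)$ over the set
\[
\{z:\ g(t_n+(z-z_0)/\sqrt N)=g(t_n)\}.
\]
This set contains $z_0$, so by (\ref{eq:tail}) only $|z|=O_P(1)$ matters. By the implicit function theorem, on bounded sets every point of it is within $o(1)$ of $z_0+\ker\dot g$, and conversely. By (\ref{eq:quad}) the statistic equals
\[
\min_{z\in z_0+\ker\dot g}z^\top V^{-1}z+o_P(1)=(\dot gz_0)^\top(\dot gV\dot g^\top)^{-1}\dot gz_0+o_P(1),
\]
which has the stated limit.
\end{proof}

\begin{cor}\label{cor}
Let Assumption \ref{ass} hold. Let $\beta$ be one of the parameters $u$, $u/v$ or $D_t$, $0<t<1$, of Example \ref{ex:par}, and let $c_p$ be the $p$-quantile of $\chi^2_1$, where $0<p<1$. Then the set
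\[
\{\beta(\vartheta):\ \vartheta\in\Theta,\ \mathrm{lik}(\vartheta)\ge e^{-c_p/2}\,\mathrm{lik}(\hat\theta)\}
\]
contains $\beta(\theta)$ with probability tending to $p$.
\end{cor}

\begin{proof}
For $u$ and $D_t$ take $q=1$. For $u/v$ take $g(t_1,t_2)=t_1/t_2$, and note that $A_1/N$ and $A_2/N$ lie in $[c,1]$ by Assumption \ref{ass}(a).
\end{proof}

\subsection{Adding the most frequent species}

Let $\tilde p\in\R^s$ consist of the $s$ largest relative frequencies in the sample, that is, the first coordinates of the naive estimator of \cite{AGZ}. Write $\vartheta_{[s]}=(\vartheta_1,\dots,\vartheta_s)$, and put
\[
W=\operatorname{diag}(\theta_{[s]})-\theta_{[s]}\theta_{[s]}^\top,\qquad
\Lambda_n(p,\tau)=2\inf\{\Delta(\vartheta):\vartheta_{[s]}=p,\ T(\vartheta)=\tau\}.
\]

\begin{theorem}\label{thm:head}
Let $\theta$ be regularly varying with index in $(0,1)$ and $\theta_1>\dots>\theta_{s+1}$, and let $T$ be as in Theorem \ref{thm:quad}. Then, uniformly for $(y,z)$ in bounded sets,
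\[
\Lambda_n(\tilde p+y/\sqrt n,\ \wT+\sqrt Nz)=y^\top W^{-1}y+z^\top V^{-1}z+o_P(1).
\]
Moreover $\Lambda_n\{\theta_{[s]},T(\theta)\}\Rightarrow\chi^2_{s+q}$, and $\hat\theta_{[s]}=\tilde p+o_P(n^{-1/2})$ for every PML.
\end{theorem}

\begin{proof}
We work on $\mathcal E_n$ and on the event that the $s+1$ largest relative frequencies are within $n^{-1/4}$ of $\theta_1,\dots,\theta_{s+1}$. Let $n\vartheta$ be a near maximiser, and put $y(\vartheta)=\sqrt n(\vartheta_{[s]}-\tilde p)$. Sorting is a contraction in the supremum norm. Lemma \ref{lem:post}(i) therefore shows that $\vartheta_{[s+1]}\to\theta_{[s+1]}$, and that $X_j=n\tilde p_j$ for all $j\le s$ with $\Pi$-probability $1-o(1)$.

For bounded $u\in\R^s$, multiply $\vartheta_j$ by $e^{u_j/\sqrt n}$ for $j\le s$, and normalise. The log probability of each count vector with these leading counts increases by
\[
\sqrt n\,u^\top\tilde p-n\log\Big\{1+\sum_{j\le s}\vartheta_j(e^{u_j/\sqrt n}-1)\Big\}=-u^\top y(\vartheta)-\tfrac12u^\top Wu+o(1).
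\]
At the same time $y$ changes by $Wu+o(1)$. These are the analogues of (\ref{eq:path1}) and (\ref{eq:path2}), and they give $\Delta(\vartheta)\ge|y(\vartheta)|-C$.

Since $N=o(n)$, this operation changes $z$ by $o(1)$, by (\ref{eq:Tscale}). Conversely, the path of Proposition \ref{pr:path} multiplies $\vartheta_{[s]}$ by $1+O(\sqrt N/n)$, and so changes $y$ by $o(1)$. If $\Delta(\vartheta)$ is bounded, so is $\Delta(\vartheta^h)$, and the two operations can be composed. The proof of Theorem \ref{thm:quad} then applies to $(y,z)$ with the matrix $\operatorname{diag}(W,V)$. The joint normal limit needed for the $\chi^2$ statement is given at the end of Appendix \ref{app:clt}.
\end{proof}

\subsection{Comparison to the mixture likelihood}

If the numbers $n\theta_\alpha$ are modelled as a Poisson process with intensity $H$, the $\varphi_m$ become independent Poisson variables with means $F_m(H)$. The log likelihood is then $-D(\varphi,H)$ up to a constant, and it is concave in $H$. Define
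\[
\Lambda_n^\mix(\tau)=2\inf_{H:\,T(H)=\tau}D(\varphi,H)-2\inf_HD(\varphi,H),\qquad V^\mix=\frac1N\sum_ma_ma_m^\top A_m\succeq V,
\]
where $H$ ranges over all finite measures on $(0,\infty)$. The data are still $n$ draws from the population $\theta$.

\begin{theorem}\label{thm:mix}
Under Assumption \ref{ass}, (\ref{eq:quad}) and (\ref{eq:tail}) hold for $\Lambda^\mix_n$ with $V^\mix$ in place of $V$. In particular, if $T=F_1$ and $\theta$ is regularly varying with index $\gamma\in(0,1)$, then
\[
\Lambda_n^\mix\{T(\theta)\}\Longrightarrow\{1-(1-\gamma)2^{\gamma-2}\}\,\chi^2_1 .
\]
\end{theorem}

\begin{proof}
Work on $\mathcal E_n$, and let $H$ minimise $D(\varphi,\cdot)$ to within $L$. Write $F_m=F_m(H)$. Comparison with multiples of $H$ gives $\dev(\sum\varphi_m,\sum F_m)\le L$, so $\sum F_m\le3n$. By Lemma \ref{lem:local}, $H$ fits.

Take $b$ as in Proposition \ref{pr:path}, and $w$ from Lemma \ref{lem:interp} with $y_m=b_mF_m$. Put $H^h=(1+w/\sqrt N)H+Z$, where $Z$ has mass $n^{-2}$ at each integer in $(L^3,n]$. Then $T(H^h)=T(H)+\sqrt NV^\mix h+o(\sqrt N)$.

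Let $r_m=N^{-1/2}\int f_mw\,dH$. Then $|r_m|\le N^{-1/2+o(1)}\int_{x\le K+1}f_m\,dH$. In particular $r_m/F_m\to0$ uniformly, and $\sum_{m>L^3}|r_m|\le n^{-3}$. For $L^3<m\le n$ we thus have $F_m(H^h)\ge F_m$. So the log likelihood increases by at least
\[
\sum_{m\le L^3}\Big\{(\varphi_m-F_m)\frac{r_m}{F_m}-\Big(\frac12+o(1)\Big)\varphi_m\frac{r_m^2}{F_m^2}\Big\}-o(1).
\]
For $m>M$ each term is at most $N^{-1/6+o(1)}$ in absolute value, since $\int_{x\le K+1}f_m\,dH\le N^{1/3+o(1)}$ and $\varphi_m\le2F_m+L^C$. For $m\le M$, (\ref{eq:fit}) and Lemma \ref{lem:fit}(ii) give $\varphi_m/F_m\to1$ and $|\varphi_m-F_m|\le L^C\sqrt{F_m}$. By (\ref{eq:eps}), $\sum_{k<m\le M}r_m^2/F_m$ is negligible. For $m\le k$, $r_m/F_m=b_m/\sqrt N$. The increase is therefore at least
\[
h^\top\{\wT-T(H)\}/\sqrt N-\tfrac12h^\top V^\mix h-o(1).
\]
This is Proposition \ref{pr:path} with $V^\mix$, and the proof of Theorem \ref{thm:quad} applies.

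For $T=F_1$ we have $NV^\mix=A_1$ and $\kappa^2/n=o(N)$. By (\ref{eq:karlin}),
\[
\sum_\alpha f_1(n\theta_\alpha)^2=\tfrac12\sum_\alpha f_2(2n\theta_\alpha)\sim(1-\gamma)2^{\gamma-2}A_1 .
\]
Hence $V/V^\mix\to1-(1-\gamma)2^{\gamma-2}$, and Lemma \ref{lem:clt} ends the proof.
\end{proof}

\section{Discussion}\label{sec:disc}

Under Assumption \ref{ass}, and for the parameters considered here, the pattern likelihood can be used like the likelihood of a regular parametric model. A single level set yields each of the confidence sets of Corollary \ref{cor}. Since the population may change with $n$, the coverage is uniform over any class of populations that satisfy the assumption with the same $K$ and the same lower bound on $d_n$.

To first order, the pattern likelihood and the mixture likelihood are centred at the same linear statistic $\wT$. They differ in the two negative terms of (\ref{eq:V}). The first of these reflects that the population is fixed and not drawn afresh, and the second that the sample size is fixed. A Wald interval based on Lemma \ref{lem:clt} has the same first order width as ours, but it needs an estimate of $\sum_\alpha\bar a(n\theta_\alpha)\bar a(n\theta_\alpha)^\top$, a quantity that refers to a sample of size $2n$. The permanent accounts for this term by itself.

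\begin{remark}
Assumption \ref{ass} excludes populations with only a few abundance levels, such as the uniform one. For these, $(A_m)$ lies on the boundary of the set of Poisson mixtures, and we do not expect a $\chi^2$ limit in general. The assumption also excludes geometric tails, and a fixed population with a positive blob. Prediction with $t\ge1$ is not covered. Our parameters are functions of the population, and so differ from the realised mass of the unseen species, for which see \cite{Esty}.
\end{remark}

\begin{remark}
The results are asymptotic, and the powers of $\log n$ in the proofs give no guidance on the sample sizes needed in practice. It is enough to compute the two suprema of the log likelihood to within $o(1)$, but we do not give an efficient algorithm for this. A natural candidate to study is the stochastic EM algorithm of \cite{AGZ} with a constrained M step.
\end{remark}

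\appendix

\section{The local fit of a Poisson mixture}\label{app:local}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Put $B_m=F_m(H)$, $\delta_m=A_m-B_m$ and $\xi_m=\varphi_m-A_m$. Let
\[
\sigma=\frac{3L}U,\quad t=\frac1{1+\sigma},\quad\zeta_0=\frac1{L^2\sqrt U},\quad W_m=A_m+B_m+2L^6,\quad \|x\|^2=\sum_{m=1}^U\frac{t^m|x_m|^2}{W_m}.
\]
Note that $t^U\sim n^{-3}$ and $\int\min(x,1)\,d(G+H)\le8n$. For complex $|\zeta|<1$ define
\[
\Psi_m(\zeta)=\int f_m\{(1-\zeta)x\}\,d(G-H)(x),\qquad e_m=\Psi_m(-\sigma)-\delta_m .
\]

\emph{Step 1: $e$ is small.} For real $|\zeta|\le\zeta_0$ and $1\le m\le U$,
\begin{equation}\label{eq:stab}
|f_m\{(1-\zeta)x\}-f_m(x)|\le CL^{-1}f_m(x)+n^{-2}\min(x,1).
\end{equation}
Indeed, if $|x-m|\le L\sqrt U$, the ratio of the two probabilities is $\exp\{\zeta(x-m)+O(m\zeta^2)\}=1+O(1/L)$. Otherwise both are at most $e^{-cL^2}\min(x,1)$. Since $\sigma\le\zeta_0/2$, it follows that $|e_m|=o(W_m)$ uniformly in $m\le U$.

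We also need a bound on $e$ relative to $\delta$. For $0\le\zeta\le\zeta_0$, binomial thinning gives
\[
\Psi_m(\zeta)=\sum_{j\geq m}K_{jm}\delta_j,\qquad K_{jm}=\binom jm(1-\zeta)^m\zeta^{j-m}.
\]
We have $\sum_jK_{jm}=1/(1-\zeta)$, so (\ref{eq:stab}) gives $\sum_jK_{jm}W_j\le2W_m$ for $m\le U$. Also $\sum_{m\geq0}K_{jm}t^m=t^j(1+\zeta\sigma)^j$. By the Cauchy--Schwarz inequality,
\[
\|\Psi(\zeta)\|^2\le2\sum_{j\ge1}t^j(1+\zeta\sigma)^j\frac{\delta_j^2}{W_j}\le4\|\delta\|^2+1\qquad(0\le\zeta\le\zeta_0).
\]
Here the terms with $j>U$ were bounded using $\sum_j\delta_j^2/W_j\le4n$.

For complex $|\zeta|\le\zeta_0$ and $m\le U$ we have $|f_m\{(1-\zeta)x\}|\le2f_m\{(1-\operatorname{Re}\zeta)x\}$, so $\|\Psi(\zeta)\|\le n^2$. By Cauchy's estimates, the Taylor polynomial $P$ of $\Psi$ of degree $p=\lceil4L\rceil$ satisfies $\|\Psi-P\|\le1$ for $|\zeta|\le\zeta_0/2$. Markov's inequality for polynomials, iterated on $[0,\zeta_0/2]$, gives
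\[
\|P^{(j)}(0)\|\le(4p^2/\zeta_0)^j(2\|\delta\|+2).
\]
As $p^2\sigma/\zeta_0=O(1/L)$, Taylor's formula for $P(-\sigma)-P(0)$ yields
\begin{equation}\label{eq:comm}
\|e\|\le o(1)\|\delta\|+2 .
\end{equation}

\emph{Step 2: a competitor.} Let
\[
H'=(1-\tfrac12e^{-\sigma x})H+\tfrac12e^{-\sigma x}G+Z,
\]
where $Z$ has mass $3L^6\sqrt U$ at each integer in $[1,U]$ and mass $1/n$ at each integer in $(U,n]$. Its total mass is at most $L^C$. Since $e^{-\sigma x}f_m(x)=t^mf_m\{(1+\sigma)x\}$,
\[
F_m(H')=B_m+y_m+F_m(Z),\qquad y_m=\tfrac12t^m(\delta_m+e_m)\ge-\tfrac12B_m .
\]
We have $\sum_{m>U}|y_m|\le Cn^{-2}$, while $F_m(Z)\ge n^{-3/2}/e$ for $U<m\le n$. So $F_m(H')\ge B_m$ for these $m$, and the levels above $U$ contribute at least $-L^C$ to $D(\psi,H)-D(\psi,H')$.

Fix $m\le U$ and drop the index. Put $b=B+L^6$. Since $F_m(Z)\ge L^6$, we have $F_m(H')/B\ge1+y/b$. Also $b/2\le b+y\le W$ and $|\log(1+y/b)|\le2L$. Up to an error $L^C$, the contribution of level $m$ is therefore at least
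\[
(\varphi+L^6)\log(1+y/b)-y\ge\frac{y(\delta+\xi-y)}{b+y}
\ge\frac{t^m}4\,\frac{(\delta+\xi)^2-(\xi-e)^2}{b+y}
\ge\frac{t^m}4\,\frac{\delta^2/2-3\xi^2-2e^2}{b+y}.
\]
On $\mathcal E_n$ we have $|\xi|\le L^2\sqrt W=o(W)$. If the last numerator is negative, then $|\delta|=o(W)$, and so $b+y\ge W/5$. In either case the last fraction is at least $(\delta^2/2-15\xi^2-10e^2)/W$. Summing over $m$,
\[
L^{14}\ge D(\psi,H)-D(\psi,H')\ge\tfrac18\|\delta\|^2-4\|\xi\|^2-3\|e\|^2-L^C .
\]
Now $\|\xi\|^2\le UL^4$, and (\ref{eq:comm}) gives $\|\delta\|^2\le L^C$. For $m\le L^3$ we have $t^m\ge1/2$ and $(\sqrt{A_m}-\sqrt{B_m})^2\le L^6+3\delta_m^2/W_m$. The lemma follows.
\end{proof}

\section{The local limit theorem}\label{app:llt}

\begin{proof}[Proof of Lemma \ref{lem:llt}]
By (\ref{eq:lap}), $|u|_\infty^2\le N^{-0.3}u^\top\Sigma u$. Tilt the law of $S$ by $e^{u^\top S}$, and let $\mu_u$ and $\Sigma_u$ be the new mean and covariance. Each $c_{mm'}$ changes by a factor between $e^{-4|u|_\infty}$ and $e^{4|u|_\infty}$, and hence so does the quadratic form $\Sigma$. Now $\Sigma_u$ is the Hessian of $\mathcal K(u)=\log Ee^{u^\top(S-\mu)}$. For $u^\top\Sigma u\le L^C$ it follows that
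\[
\mathcal K(u)=\tfrac12u^\top\Sigma u+o(1),\qquad|\Sigma^{-1/2}(\mu_u-\mu-\Sigma u)|\le N^{-0.1},\qquad\det\Sigma_u\sim\det\Sigma .
\]
For $Q>0$, Chernoff's bound with $u=\Sigma^{-1}(x-\mu)/\sqrt Q$ gives the first claim. For $Q\le L^C$, take $u=\Sigma^{-1}(x-\mu)$. Then
\[
P(S=x)=e^{-Q/2+o(1)}P_u(S=x),\qquad P_u(S=x)=(2\pi)^{-M}\int_{[-\pi,\pi]^M}E_ue^{\mathrm i\omega^\top(S-x)}\,d\omega .
\]

Suppose first that $\omega^\top\Sigma_u\omega\le L^2$. Expanding each factor to second order shows that the integrand is
\[
\exp\{\mathrm i\omega^\top(\mu_u-x)-\tfrac12\omega^\top\Sigma_u\omega+O(|\omega|_\infty\,\omega^\top\Sigma_u\omega)\}=\exp\{-\tfrac12\omega^\top\Sigma_u\omega+o(1)\}.
\]
As $M\le L$, this region contributes $(1+o(1))(2\pi)^{M/2}(\det\Sigma_u)^{-1/2}$ to the integral.

For all $\omega$, the modulus of the integrand is at most
\[
\exp\Big[-\sum_{m<m'}c_{mm'}\{1-\cos(\omega_m-\omega_{m'})\}\Big],
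\]
with $\omega_0=0$ and the tilted $c_{mm'}$. If $|\omega|_\infty\le\pi/2$, this is at most $\exp(-\omega^\top\Sigma_u\omega/5)$. Its integral over $\omega^\top\Sigma_u\omega>L^2$ is at most a fraction $2e^{-L^2/10}5^{M/2}\to0$ of the main term. If $|\omega|_\infty>\pi/2$, the modulus is at most $\exp(-N^{0.3}/2)$. This region is also of smaller order, because $\det\Sigma_u\le(4n)^M$.
\end{proof}

\section{The central limit theorem}\label{app:clt}

\begin{proof}[Proof of Lemma \ref{lem:clt}]
Let the individuals arrive as a unit rate Poisson process. Let $X_\alpha(t)$ be the counts at time $t$, and $S(t)=\sum_\alpha a\{X_\alpha(t)\}$. Then $\wT=S(t_n)$, where $t_n$ is the $n$th arrival time. With $X_\alpha=X_\alpha(n)$ and $\lambda_\alpha=n\theta_\alpha$,
\[
t_n-n=-\sum_\alpha(X_\alpha-\lambda_\alpha)+o_P(\sqrt n).
\]

Write each coordinate of $a$ as a difference of two nondecreasing sequences with increments $O(\rho^m)$. Each of the resulting monotone processes has a mean with derivative $O(N/n)$ for $t\ge n/2$. On $|t-n|\le B\sqrt n$ its increments are sums of independent bounded nonnegative terms, and so have variance $O(N/\sqrt n)=o(N)$. Chebyshev's inequality on a finite grid, and monotonicity between the grid points, give
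\[
\sup_{|t-n|\le B\sqrt n}|S(t)-S(n)-E\{S(t)-S(n)\}|=o_P(\sqrt N).
\]
By (\ref{eq:Tscale}), the expectation equals $(t-n)\kappa/n+O(1)$. Since $\kappa=O(N)$,
\[
\wT-T(\theta)=\sum_\alpha\Big\{a(X_\alpha)-\bar a(\lambda_\alpha)-\frac\kappa n(X_\alpha-\lambda_\alpha)\Big\}+o_P(\sqrt N).
\]

The sum has independent centred terms and covariance $NV$. The terms with $\lambda_\alpha\le L^2$ have third absolute moments adding up to $O(L^3N)$. For the other species, the sum of the $a(X_\alpha)$ tends to zero in mean square. Their counts can be split into $O(n)$ independent Poisson variables with means at most one, which contribute $O(n|\kappa/n|^3)=O(N)$ to the third moments. Lyapunov's theorem applies.
\end{proof}

In the setting of Theorem \ref{thm:head} we also have, for $j\le s$,
\[
n(\tilde p_j-\theta_j)=X_j-\lambda_j-\theta_j\sum_\alpha(X_\alpha-\lambda_\alpha)+o_P(\sqrt n).
\]
The covariance of the main term with the sum above is $O(N)=o(\sqrt{nN})$. The same application of Lyapunov's theorem shows that $\sqrt nW^{-1/2}(\tilde p-\theta_{[s]})$ and $(NV)^{-1/2}\{\wT-T(\theta)\}$ converge jointly to independent standard normal vectors.

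\end{document}
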